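\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{span}

\title{Low Tensor Rank Learning from Rank-One Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a recurrent neural network (RNN) often changes its connectivity along
only a few directions. Pellegrino, Cayco-Gajic and Chadwick explained this with
two theorems. One bounds the singular values of the gradient, and the other
bounds the matrix and tensor ranks of a linear RNN over learning. Their proofs
pass through an augmented adjoint system and the theory of compact operators.
Here we obtain the upper bounds of both theorems, in full generality, by adding
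a rank-one matrix to the weights. The singular value bound follows from the
fundamental theorem of calculus and the Cauchy--Schwarz inequality. The rank
bounds need no formula for the gradient at all. The first theorem also asserts a
lower bound. We show that this is false for every network size, and prove a
corrected version.
\end{abstract}

\section{Introduction}

RNNs trained on low-dimensional tasks tend to acquire low-rank changes in their
weights \cite{schuessler}. Pellegrino, Cayco-Gajic and Chadwick \cite{pcc} gave
a mathematical account of this for finite networks away from steady state. Their
Theorem~1, which they call the main theorem, compares the singular values of the
gradient with those of the firing rates and of the state adjoint. Their
Theorem~2 shows that the weights of a linear RNN, stacked over learning, form a
tensor of low rank. Both are deduced from a backward differential equation whose
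solution is the gradient.

That equation is useful for computing gradients, but the theorems do not need
it. Adding $\varepsilon pq^\top$ to the weights creates a single connection,
which reads the activity along $q$ and writes along $p$. Its first-order effect
on the loss is small if there is little to read, or if the loss is insensitive
to what is written. We turn this observation directly into proofs.

\textbf{Main contributions.} We first prove the upper bound of
\cite[Theorem~1]{pcc} without adjoint dynamics or operator theory. Next, we
prove all three claims of \cite[Theorem~2]{pcc} by an independent argument that
never computes the gradient. Finally, we give a counterexample to the one
remaining assertion, the lower bound of \cite[Theorem~1]{pcc}, and supply the
missing factor. No lemma of \cite{pcc} is used.

\section{Learning in recurrent networks}

\textbf{The network.} As in \cite{pcc}, the dynamics and the loss are
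\[
\dot x=f(t,x):=W\phi(x)-x+Bu(t),\qquad x(0)=x_0,\qquad
L=\ell\big(D\phi(x(T))\big),
\]
with $W\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and
$D\in\mathbb R^{d\times n}$. The target is absorbed into the differentiable
function $\ell$. The activation $\phi$ is $C^1$, the input $u$ is
continuous,\footnote{Integrable inputs, such as steps, are also covered. Apply
the proofs to $x(t)-\int_0^tBu$, whose equation is continuous in $t$. This
translation does not affect derivatives with respect to the state or the
weights.} and the solution exists on $[0,T]$. We write $G=\nabla_WL$, with $x_0$
held fixed as in \cite{pcc}, and $g=\nabla_{x(T)}L$.

We use one textbook fact, which ensures that these derivatives exist. If a
vector field and its first derivatives in the state and parameters are
continuous, then its solutions are unique, and they are $C^1$ functions of time,
initial time, initial state and parameters on an open domain
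\cite[Ch.~V, Theorem~3.1]{hartman}.

\textbf{Rank-one perturbations.} For $p,q\in\mathbb R^n$, let $x_\varepsilon$ be
the trajectory from $x_0$ with weights $W+\varepsilon pq^\top$. By the chain
rule,
\begin{equation}\label{eq:probe}
p^\top Gq=\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\,g^\top x_\varepsilon(T).
\end{equation}

\textbf{The state adjoint.} This is defined in \cite{pcc} as $a(t)=dL/dx(t)$.
Explicitly, let $X(t,z)$ be the state at time $T$ of the unperturbed network
restarted from $z$ at time $t$. Then
\begin{equation}\label{eq:F}
a(t)=\nabla_zF(t,x(t)),\qquad\text{where } F(t,z)=g^\top X(t,z).
\end{equation}
We need only this definition, and never differentiate $a$ in
time.\footnote{The differential equation for $a$ printed in \cite{pcc} has the
opposite sign to the one implied by its definition. The usual sign appears in
\cite{brandon}.}

\textbf{Singular values of a signal.} Let $|\cdot|$ be the Euclidean norm, and
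let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of
$L^2[0,T]$. The singular values $\sigma_1^v\ge\dots\ge\sigma_n^v$ of a signal
$v:[0,T]\to\mathbb R^n$ are the square roots of the eigenvalues of the matrix
$C_v=\int_0^Tvv^\top dt$. They agree with those of the operator
$h\mapsto\int_0^Tvh\,dt$ used in \cite{pcc}, since that operator times its
adjoint is $C_v$. From $\|p^\top v\|^2=p^\top C_vp$ we get
\begin{equation}\label{eq:gram}
\sigma_n^v\,|p|\le\|p^\top v\|\le\sigma_1^v\,|p|.
\end{equation}

\textbf{The weight tensor.} A superscript $(k)$ denotes the trial. The input,
target and initial state may vary between trials. The tensor
$\mathbf W=[W^{(0)},W^{(1)},\dots]$ stacks the weight matrices, and its rank is
the least number of terms $\alpha\otimes\beta\otimes\gamma$ that sum to it.

\section{Related work}

\textbf{Operator views of the gradient.} The only earlier proof of the two
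theorems that we know is the original one \cite{pcc}. Hazelden et al.\
\cite{kpflow} later factored the gradient flow of recurrent models into two
operators. Brandon et al.\ \cite{brandon} extended the factorization of
\cite{pcc} to stochastic dynamics and bounded the stable rank of the gradient,
again using adjoint dynamics and compact operators.

\textbf{Exact increments.} Lemma~\ref{lem:grad} is a classical formula. Our
proof of it borrows the exact cost-increment argument of optimal control, as
used by Pogodaev and Staritsyn \cite{ps} and Chertovskih et al.\ \cite{cpsa},
which is a form of Alekseev's variation of constants \cite{alekseev}. The
estimate that follows is a version of the matrix inequality
$\sigma_r(PQ)\le\sigma_1(P)\sigma_r(Q)$ \cite{hj}, which also underlies
\cite{pcc}. Lower bounds for matrix products weighted by principal angles
appear, for example, in \cite[Appendix~C]{rosati}.

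\textbf{Invariant sets of learning.} Chen et al.\ \cite{chen} study the
invariant sets of gradient descent on which a neuron has no incoming or outgoing
weights, and Ziyin \cite{ziyin} derives such constraints from symmetries of the
loss. Lemma~\ref{lem:null} applies this idea to directions in the state space of
an RNN. Yaras et al.\ \cite{yaras} find invariant subspaces in deep linear
networks. Ger and Barak \cite{ger} reduce learning in factorized RNNs to a few
overlaps, in a setting where the rank is fixed by the parameterization. The
invariant subspace in our proof of Theorem~\ref{thm:rank}, and the final count
of rank-one terms, come from \cite{pcc}. What changes is the proof of
invariance.

\section{Rank-one perturbations bound the spectrum and the rank of learning}

\textbf{Main results.} We begin with nonlinear networks. The effect of the added
connection is the overlap in time between the activity it reads and the
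sensitivity of the loss where it writes.

\begin{lemma}\label{lem:grad}
For all $p,q\in\mathbb R^n$, we have
$p^\top Gq=\langle p^\top a,\;q^\top\phi(x)\rangle$.
\end{lemma}

The Cauchy--Schwarz inequality then gives the main bound.

\begin{theorem}[{upper bound of \cite[Theorem~1]{pcc}}]\label{thm:sv}
For $1\le r\le n$, the $r$th singular value of the gradient satisfies
\[
\sigma_r^G\le\min\big\{\sigma_1^{\phi(x)}\sigma_r^a,\;
\sigma_1^a\sigma_r^{\phi(x)}\big\}.
\]
\end{theorem}

For exact ranks, even Lemma~\ref{lem:grad} is unnecessary. It is enough to
recognize two kinds of connection that have no effect: those that read a silent
direction, and those that write to a direction that nothing reads.

\begin{lemma}\label{lem:null}
Let $\phi=\mathrm{id}$, and let $x_0$ lie in the span of the columns of $W$ and
$B$.
\begin{enumerate}
\item[(i)] If $W^\top q=0$ and $B^\top q=0$, then $Gq=0$.
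\item[(ii)] If $Wp=0$ and $g^\top p=0$, then $G^\top p=0$.
\end{enumerate}
\end{lemma}

A direction that is both silent and unread therefore remains so after each
update. This confines all of learning to a fixed block of the weight matrix.

\begin{theorem}[{\cite[Theorem~2]{pcc}}]\label{thm:rank}
Let $\phi=\mathrm{id}$ and $\rank W^{(0)}=R$. Suppose that, on every trial,
$x^{(k)}(0)$ lies in the span of the columns of $W^{(k)}$ and $B$, and that
\[
W^{(k+1)}\in\Span\{W^{(0)},G^{(0)},\dots,G^{(k)}\}.
\]
Then
\begin{enumerate}
\item $\rank G^{(0)}\le R+1$;
\item $\rank W^{(k)}\le 2R+m+d$ for every $k$;
\item $\rank\mathbf W\le(2R+m+d)^2$.
\end{enumerate}
\end{theorem}

The update condition includes the gradient rule of \cite{pcc}. It also allows
variable step sizes, momentum and weight decay. Both lemmas and both theorems
are proved in Supplementary Material~\ref{app:sv} and~\ref{app:rank}.

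\section{A lower bound requires alignment in time}

Theorem~1 of \cite{pcc} also asserts that
\begin{equation}\label{eq:false}
\sigma_r^G\ge\max\big\{\sigma_n^{\phi(x)}\sigma_r^a,\;
\sigma_n^a\sigma_r^{\phi(x)}\big\}.
\end{equation}
For $n=1$ the two bounds coincide, which would force equality in
Cauchy--Schwarz. The argument sketched in \cite{pcc} bounds an operator from
below by its least nonzero singular value. That step is valid on the orthogonal
complement of the kernel, but the firing rates need not be orthogonal to the
kernel of $h\mapsto\int_0^Tah\,dt$. They can even lie inside it.

\begin{proposition}\label{prop:counter}
For every $n\ge1$, there is a linear RNN with squared-error loss for which $G=0$
and $\sigma_n^{\phi(x)}\sigma_1^a=\pi\sqrt{2n}$. Hence \eqref{eq:false} is
false.
\end{proposition}

To repair the bound, let $S_v=\{p^\top v:p\in\mathbb R^n\}$ be the space of time
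courses of a signal $v$, and let $P_v$ be the orthogonal projection onto it.
Define $\kappa(v,w)$ as the largest $\kappa\in[0,1]$ such that
$\|P_wh\|\ge\kappa\|h\|$ for all $h\in S_v$. When $S_v$ and $S_w$ have the same
positive dimension, this is the cosine of their largest principal angle.

\begin{proposition}\label{prop:lower}
In the setting of Theorem~\ref{thm:sv},
\[
\sigma_r^G\ge\max\big\{\kappa(a,\phi(x))\,\sigma_n^{\phi(x)}\sigma_r^a,\;\;
\kappa(\phi(x),a)\,\sigma_n^a\sigma_r^{\phi(x)}\big\}.
\]
\end{proposition}

This recovers \eqref{eq:false} when $S_a=S_{\phi(x)}$. By Lemma~\ref{lem:grad},
it is an equality whenever $n=1$. Both propositions are proved in Supplementary
Material~\ref{app:lower}.

\section{Discussion}

\textbf{Summary.} We proved every assertion of the two theorems of \cite{pcc}
except the false inequality \eqref{eq:false}, which we corrected. The
conclusions of \cite{pcc} about low-rank learning rest on the upper bounds, so
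the correction does not affect them. The table compares the steps of the two
proofs.

\begin{center}
\small
\begin{tabular}{@{}p{0.17\linewidth}p{0.43\linewidth}p{0.32\linewidth}@{}}
\toprule
Result & Proof in \cite{pcc} & Proof here\\
\midrule
Gradient formula &
State adjoint equation; system augmented by its parameters; parameter adjoint
equation; Jacobians in $x$ and $W$ &
One scalar function differentiated along $x_\varepsilon$\\[3pt]
Singular values &
Gradient formula; compact operators; Schauder's theorem; operator singular value
decomposition; min--max principle &
Gradient formula; Cauchy--Schwarz; a dimension count in $\mathbb R^n$\\[3pt]
Ranks &
Both adjoint equations; confinement of the state and both adjoints; induction &
Two perturbations with no effect; induction\\
\bottomrule
\end{tabular}
\end{center}

\textbf{Limitations and future work.} As in \cite{pcc}, the exact rank bounds
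concern linear networks, and Theorem~\ref{thm:sv} does not explain why the
spectra of $a$ and $\phi(x)$ decay quickly in practice. A remark following
\cite[Theorem~2]{pcc} says that its bounds are attained. That remark is not part
of the theorem, and we do not address it.

\begin{thebibliography}{99}
\small
\bibitem{schuessler} F.~Schuessler, F.~Mastrogiuseppe, A.~Dubreuil, S.~Ostojic
and O.~Barak. The interplay between randomness and structure during learning in
RNNs. \emph{NeurIPS}, 2020.

\bibitem{pcc} A.~Pellegrino, N.~A.~Cayco-Gajic and A.~Chadwick. Low tensor rank
learning of neural dynamics. \emph{NeurIPS}, 2023. arXiv:2308.11567.

\bibitem{hartman} P.~Hartman. \emph{Ordinary Differential Equations}. Second
edition, SIAM, 2002.

\bibitem{brandon} J.~Brandon, B.~Loureiro, N.~A.~Cayco-Gajic and A.~Pellegrino.
The balance between feature learning and collapse in dynamical systems-based
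generative models. arXiv:2611.12156, 2026.

\bibitem{kpflow} J.~Hazelden, L.~Driscoll, E.~Shlizerman and E.~Shea-Brown.
KPFlow: An operator perspective on dynamic collapse under gradient descent
training of recurrent networks. arXiv:2507.06381, 2025.

\bibitem{ps} N.~Pogodaev and M.~Staritsyn. Super-duality and necessary
optimality conditions of order ``infinity'' in optimal control theory.
arXiv:2502.01274, 2025.

\bibitem{cpsa} R.~Chertovskih, N.~Pogodaev, M.~Staritsyn and A.~P.~Aguiar. Exact
cost-increment formula for optimal control of semilinear evolution equations.
arXiv:2603.16383, 2026.

\bibitem{alekseev} V.~M.~Alekseev. An estimate for the perturbations of the
solutions of ordinary differential equations (in Russian). \emph{Vestnik
Moskov.\ Univ.\ Ser.\ I Mat.\ Meh.}, no.~2, 28--36, 1961.

\bibitem{hj} R.~A.~Horn and C.~R.~Johnson. \emph{Topics in Matrix Analysis}.
Cambridge University Press, 1991.

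\bibitem{rosati} D.~Rosati, X.~Zeng, H.~Huang, S.~Dionicio, S.~Majumdar,
F.~Rudzicz and H.~Sajjad. Limits of convergence-rate control for open-weight
safety. arXiv:2602.18868, 2026.

\bibitem{chen} F.~Chen, D.~Kunin, A.~Yamamura and S.~Ganguli. Stochastic
collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks.
arXiv:2306.04251, 2023.

\bibitem{ziyin} L.~Ziyin. Symmetry induces structure and constraint of learning.
arXiv:2309.16932, 2023.

\bibitem{yaras} C.~Yaras, P.~Wang, L.~Balzano and Q.~Qu. Compressible dynamics
in deep overparameterized low-rank learning \& adaptation. arXiv:2406.04112,
2024.

\bibitem{ger} Y.~Ger and O.~Barak. Learning reveals invisible structure in
low-rank RNNs. arXiv:2605.04115, 2026.
\end{thebibliography}

\clearpage
\appendix
\noindent{\Large\bfseries Supplementary Material}

\section{Mathematical results}

\subsection{Singular values of the gradient}\label{app:sv}

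\begin{proof}[Proof of Lemma~\ref{lem:grad}]
The function $F$ of \eqref{eq:F} is $C^1$ near the graph of $x$. It is constant
along every unperturbed trajectory, so $\partial_tF+f^\top\nabla_zF=0$. Since
$\dot x_\varepsilon=f(t,x_\varepsilon)+\varepsilon p\,q^\top\phi(x_\varepsilon)$,
only the added term contributes to $\frac{d}{dt}F(t,x_\varepsilon(t))$. Thus,
for small $\varepsilon$,
\[
g^\top x_\varepsilon(T)-g^\top x(T)
=F(T,x_\varepsilon(T))-F(0,x_0)
=\varepsilon\int_0^T\big(p^\top\nabla_zF(t,x_\varepsilon)\big)
\big(q^\top\phi(x_\varepsilon)\big)\,dt.
\]
Divide by $\varepsilon$ and let $\varepsilon\to0$. As $x_\varepsilon\to x$
uniformly, \eqref{eq:probe} and \eqref{eq:F} give the claim.
\end{proof}

For symmetric matrices, write $P\preceq Q$ if $z^\top Pz\le z^\top Qz$ for all
$z$. Recall that their decreasingly ordered eigenvalues satisfy
\begin{equation}\label{eq:mono}
P\preceq Q\quad\Longrightarrow\quad\lambda_r(P)\le\lambda_r(Q).
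\end{equation}
Indeed, the span of the first $r$ eigenvectors of $P$ and the span of the last
$n-r+1$ eigenvectors of $Q$ share a unit vector $z$, and
$\lambda_r(P)\le z^\top Pz\le z^\top Qz\le\lambda_r(Q)$.

\begin{proof}[Proof of Theorem~\ref{thm:sv}]
By Lemma~\ref{lem:grad}, Cauchy--Schwarz and \eqref{eq:gram},
\[
|Gq|=\max_{|p|=1}\,\langle p^\top a,\;q^\top\phi(x)\rangle
\le\sigma_1^a\,\|q^\top\phi(x)\|.
\]
Squaring gives $G^\top G\preceq(\sigma_1^a)^2C_{\phi(x)}$, so
$\sigma_r^G\le\sigma_1^a\sigma_r^{\phi(x)}$ by \eqref{eq:mono}. Exchanging $a$
and $\phi(x)$ in Lemma~\ref{lem:grad} transposes $G$, which gives the other
bound.
\end{proof}

\subsection{Rank of linear RNNs}\label{app:rank}

This subsection uses only the chain rule \eqref{eq:probe}.

\begin{proof}[Proof of Lemma~\ref{lem:null}]
(i) The scalar $h=q^\top x$ satisfies $\dot h=-h$ and $h(0)=0$, so it vanishes.
Hence $x$ also solves the perturbed equation, and $x_\varepsilon=x$ for every
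$p$. By \eqref{eq:probe}, $Gq=0$.

(ii) The difference $\delta=x_\varepsilon-x$ satisfies
$\dot\delta=(W-I)\delta+\varepsilon(q^\top x_\varepsilon)\,p$ and $\delta(0)=0$.
Since $p$ is an eigenvector of $W-I$ (or is zero), $\delta(t)$ stays a multiple
of $p$. Hence $g^\top\delta(T)=0$ for every $q$. By \eqref{eq:probe},
$G^\top p=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}, claim 1]
On the first trial, the conditions of Lemma~\ref{lem:null}(ii) define a subspace
of codimension at most $R+1$, and $(G^{(0)})^\top$ vanishes on it.
\end{proof}

\begin{proof}[Proof of claims 2 and 3]
The subspace
\[
N=\ker W^{(0)}\cap\ker(W^{(0)})^\top\cap\ker B^\top\cap\ker D
\]
has codimension $s\le2R+m+d$. Let $\mathcal M$ be the vector space of matrices
$M$ with $Mv=M^\top v=0$ for all $v\in N$. It contains $W^{(0)}$. If
$W^{(k)}\in\mathcal M$, then on trial $k$ every $v\in N$ satisfies the
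hypotheses of both parts of Lemma~\ref{lem:null}, because
$g^\top v=(\nabla\ell)^\top Dv=0$. So $G^{(k)}\in\mathcal M$, and by induction
all the weights lie in $\mathcal M$.

Take an orthonormal basis $e_1,\dots,e_s$ of $N^\perp$ and set
$c_{ij}^{(k)}=e_i^\top W^{(k)}e_j$. Then
\[
W^{(k)}=\sum_{i,j=1}^s c_{ij}^{(k)}\,e_ie_j^\top,\qquad
\mathbf W=\sum_{i,j=1}^s e_i\otimes e_j\otimes c_{ij},
\]
so $\rank W^{(k)}\le s$ and $\rank\mathbf W\le s^2$.
\end{proof}

\subsection{The lower bound}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Take $\phi=\mathrm{id}$, $W=B=D=I$, $T=2\pi$ and $L=\frac12|x(T)|^2$, so that
$\dot x=u$. Choose $x_0$ and $u$ such that
\[
x(t)=(\cos t,\cos2t,\dots,\cos nt)^\top.
\]
Then $X(t,z)=z+x(T)-x(t)$, so $a(t)=g=x(T)=\mathbf 1$, the vector of ones. By
Lemma~\ref{lem:grad}, $G=\mathbf 1\int_0^{2\pi}x^\top dt=0$. However,
$C_x=\pi I$ and $C_a=2\pi\mathbf 1\mathbf 1^\top$, which give
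$\sigma_n^x=\sqrt\pi$ and $\sigma_1^a=\sqrt{2\pi n}$.
\end{proof}

In this example the Jacobian $W-I$ vanishes, so the sign convention for the
adjoint equation is immaterial. Since $\sigma_n^x>0$, reading $\sigma_n$ as the
least nonzero singular value does not rescue \eqref{eq:false} either.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\kappa=\kappa(\phi(x),a)$. Given $q$, put $h=q^\top\phi(x)$ and choose $p$
with $p^\top a=P_ah$. By Lemma~\ref{lem:grad} and \eqref{eq:gram},
\[
|p|\,|Gq|\ge p^\top Gq=\langle P_ah,h\rangle=\|p^\top a\|\,\|P_ah\|
\ge\sigma_n^a|p|\cdot\kappa\|h\|.
\]
If $p\ne0$, this gives $|Gq|\ge\kappa\sigma_n^a\|h\|$. If $p=0$, then
$\kappa\|h\|\le\|P_ah\|=0$ and the same inequality holds. Hence
$(\kappa\sigma_n^a)^2C_{\phi(x)}\preceq G^\top G$, and \eqref{eq:mono} gives
$\sigma_r^G\ge\kappa\sigma_n^a\sigma_r^{\phi(x)}$. Exchanging $a$ and $\phi(x)$
gives the other bound.
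\end{proof}

\end{document}
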